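# The Minimax Rate for Estimating the Loss from an Additional Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately one can estimate the change in the realized squared error of the principal components estimator of the common component when the $p$-th factor is added. We assume that the idiosyncratic terms are i.i.d. Gaussian with known variance, that the dimensions $n\le T$ of the data are comparable, and that $p\le n/2$. The common component may be any matrix of polynomially bounded norm. With the error scaled by the square root of the $p$-th sample covariance eigenvalue, the minimax rate is $p^{1/12}T^{-4/3}$, up to logarithmic factors. The lower bound holds even when the number and the strengths of the factors are known. The rate is attained by a function of the sample covariance eigenvalues that needs no preliminary estimate of the number of factors.

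JEL codes: C13, C38, C52

Key words: factor model, loss estimation, minimax rate, weak factors, cusp.

## 1 Introduction

Whether one more principal component should be retained depends on whether it brings the fitted common component closer to the true one. Onatski (2015) shows that the resulting change in the squared error can be consistently estimated, even for weak factors. His simulations also show that the estimates deteriorate as the factors weaken, and he leaves the size of their errors as an open problem. This paper determines how small such errors can be made uniformly over the common component.

We work with the factor model

$$X=\Lambda F'+e, \tag{1}$$

where $X$ is $n\times T$, and the loadings $\Lambda$ and factors $F$ are unknown parameters. Let $\hat\Lambda_{1:p}\hat F_{1:p}'$ be the principal components (PC) estimate of $\Lambda F'$ based on $p$ factors. Its loss, and the marginal loss from the $p$-th factor, are

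$$L_p=\|\hat\Lambda_{1:p}\hat F_{1:p}'-\Lambda F'\|_F^2/(nT)\quad\text{and}\quad \Delta_p=L_p-L_{p-1}, \tag{2}$$

where $\|\cdot\|_F$ is the Frobenius norm. Onatski (2015) estimates $L_p$ up to a shift, which amounts to estimating the $\Delta_p$, and the root mean squared error of $\hat\Delta_p$ is his Monte Carlo criterion. His Proposition 4 (ii) gives the error $o_{\mathrm P}(1/T)$ for bounded $p$ and a fixed number of weak factors with distinct limiting strengths, none at the detection threshold.

Suppose that the idiosyncratic terms are i.i.d. Gaussian with known variance, that $n\le T$ are comparable, that $p\le n/2$, and that the factor strengths are polynomially bounded. We show that the best uniform order of the error, scaled by the square root of the $p$-th sample covariance eigenvalue, is

$$p^{1/12}\,T^{-4/3} \tag{3}$$

up to logarithmic factors. For bounded $p$, therefore, $o_{\mathrm P}(1/T)$ can be improved by essentially $T^{-1/3}$ and by no more. For $p$ proportional to $n$, the rate is $T^{-5/4}$. The lower bound carries over to every larger model, such as those with correlated idiosyncratic terms. The upper bound is proved only in the i.i.d. Gaussian case.

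Several strands of the literature are related. For a fixed number of factors, the first-order limit of the loss follows from Benaych-Georges and Nadakuditi (2012) and Onatski (2012), and Donoho et al (2023) use it to choose $p$. For well separated factors above the threshold, Bao et al (2021) obtain singular vector fluctuations of order $T^{-1/2}$, which corresponds to $T^{-3/2}$ on the scale of (3). Choi et al (2017) construct an exact Gaussian confidence interval for the unobserved part of $\Delta_p$. We are not aware of an earlier minimax rate for this quantity.

Eigenvectors are known to behave unusually near singular points of the spectrum. Bao and Wang (2022) study them at the detection threshold, and Erdős et al (2026) find anomalous fluctuation rates at singularities that include cusps, both for Hermitian matrices. Our examples exploit these two phenomena. Fluctuation results alone do not yield a lower bound, because $\Delta_p$ is random and its fluctuations might be predictable from $X$. We show that they are not, find how the cusp effect depends on $p$, and prove that no other configuration of factors is worse by more than a logarithmic factor.

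Section 2 states the lower bounds. Section 3 describes an estimator that attains (3), and Section 4 concludes. The Appendix contains the proofs.

## 2 Lower bounds for the loss estimation error

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $XX'/T$. The strengths $\delta_1\ge\delta_2\ge\dots$ of the factors are the nonzero eigenvalues of $\Lambda F'F\Lambda'/T$. We write $\ell=\ln T$ and make the following assumptions.

**A1** The entries of $e$ are i.i.d. $N(0,\sigma^2)$, and $\sigma^2$ is known.

**A2** The ratio $\gamma=n/T$ lies in $[\gamma_0,1]$ for a fixed $\gamma_0>0$.

Since $L_p$ is unchanged when $X$ is transposed, requiring $n\le T$ is only a normalization.

**A3** $\delta_1\le\sigma^2T^4$.

Strong factors have strengths of order $n$, so A3 is very mild. It leaves the number of factors unrestricted and allows ties.

Put $Y=X/(\sigma\sqrt T)$ and $M=\Lambda F'/(\sigma\sqrt T)$, and let $Y=\sum_js_ju_jv_j'$ be the singular value decomposition, so that $\mu_j=\sigma^2s_j^2$. Expanding (2) gives

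$$\Delta_p=\sigma^2(s_p^2-2s_p\xi_p)/n,\quad\text{where }\xi_p=u_p'Mv_p. \tag{4}$$

Through (4), every estimator $\hat\Delta$ of $\Delta_p$ corresponds to an estimator $\hat\xi$ of $\xi_p$. We measure its error by

$$\operatorname{err}_p(\hat\Delta)=\frac{|\hat\Delta-\Delta_p|}{\sigma\sqrt{\mu_p}}=\frac2n|\hat\xi-\xi_p|. \tag{5}$$

The scaling puts strong and weak factors on the same footing. Let $\mathcal C(\delta)$ be the set of all common components with a given list of strengths $\delta$. The joint law of $(s_j,\xi_j)_{j\le n}$ is the same throughout $\mathcal C(\delta)$.

Both lower bounds rest on the following lemma.

**Lemma 1** *Under A1, let $M=O_1M_0O_2'$, where $M_0$ is fixed and $O_1,O_2$ are independent uniformly distributed orthogonal matrices. For $j\ne p$ and $h>0$, define the event*

$$\mathcal E_j(h)=\{|\xi_p-\xi_j|\ge h\ \text{ and }\ |s_p-s_j|\le1/(Th)\}.$$

*Then, for an absolute constant $C$, every estimator $\hat\xi$ and every $t>0$ satisfy*

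$$\Pr\big(\mathcal E_j(h)\cap\{|\hat\xi-\xi_p|\le th\}\big)\le C\sqrt t .$$

Hard cases are thus those where nearby singular values carry very different amounts of signal.

### 2.1 One factor at the threshold

When a singular value has moved a distance $d$ away from the rest of the spectrum, its $\xi$ is of order $d^{1/2}$. Equating this to $1/(Td)$ suggests $h=T^{-1/3}$.

**Proposition 1** *Suppose that A1 and A2 hold, and let $\alpha\in(0,1)$. There exists $c>0$, depending only on $\alpha$ and $\gamma_0$, with the following property. For all large $T$ and all $1\le p\le n/2$, there is a list $\delta$ of $p$ strengths satisfying A3 such that*

$$\inf_{\hat\Delta}\ \sup_{\Lambda F'\in\mathcal C(\delta)}\Pr\big(\operatorname{err}_p(\hat\Delta)\ge cT^{-4/3}\big)\ge1-\alpha .$$

*For $p=1$, one can take $\delta_1/\sigma^2=\sqrt\gamma+O(T^{-1/3})$.*

For $p>1$, the example adds $p-1$ very strong factors to the critical one. The infimum is over all measurable functions of $X$, which may depend on $\delta$. Hence no improvement in the preliminary estimation of the number of factors can remove the error.

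### 2.2 Many factors at a cusp

A group of $p$ equally strong weak factors generates a cluster of singular values. We choose their strength so that this cluster just touches the rest of the spectrum, whose density then has a cusp. Within a distance $d$ of the cusp, $\xi$ changes by about $(\epsilon d)^{1/3}$, where $\epsilon=(p/T)^{1/3}$. Equating this to $1/(Td)$ suggests $h=(\epsilon/T)^{1/4}=p^{1/12}T^{-1/3}$.

**Proposition 2** *Suppose that A1 and A2 hold, and let $\alpha\in(0,1)$. There exist $c,C>0$, depending only on $\alpha$ and $\gamma_0$, with the following property. For all large $T$ and all $\ell^3\le p\le n/2$, there is a list $\delta$ of $p$ equal strengths, not exceeding $C\sigma^2$, such that*

$$\inf_{\hat\Delta}\ \sup_{\Lambda F'\in\mathcal C(\delta)}\Pr\big(\operatorname{err}_p(\hat\Delta)\ge c\,\ell^{-3/2}p^{1/12}T^{-4/3}\big)\ge1-\alpha .$$

The two propositions together bound the Monte Carlo criterion of Onatski (2015).

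**Corollary 1** *Under A1 and A2, there exists $c>0$, depending only on $\gamma_0$, such that for all large $T$ and all $1\le p\le n/2$,*

$$\inf_{\hat\Delta}\ \sup_{\Lambda F'\text{ satisfying A3}}\big[E(\hat\Delta-\Delta_p)^2\big]^{1/2}\ge c\,\sigma^2\max\{1,\ell^{-3/2}p^{1/12}\}\,T^{-4/3}.$$

## 3 Loss estimation

We now show that the above bounds are nearly attained. Define

$$h_p=\ell^{1/4}(p+\ell^2)^{1/12}T^{-1/3},\qquad \eta_p=\ell/(Th_p),\qquad z_p=s_p+\mathrm i\eta_p .$$

Our estimator has the same form as those of Onatski (2015):

$$\hat\Delta_p=(1-2\hat\rho_p)\frac{\mu_p}{n},\qquad 
\hat\rho_p=1-\frac{1}{Ts_p}\operatorname{Re}\Big[\frac{T-n}{z_p}+\sum_{k=1}^n\frac{2z_p}{z_p^2-s_k^2}\Big]. \tag{6}$$

The quantity $s_p\hat\rho_p$ is an empirical version of the rotationally invariant shrinkage rule of Bun et al (2016), in the rectangular form of Troiani et al (2022). Our contribution is the bandwidth $\eta_p$ and the following bound for each individual component.

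**Proposition 3** *Under A1–A3, there exists $C$, depending only on $\gamma_0$, such that for all large $T$, with probability at least $1-T^{-10}$,*

$$\operatorname{err}_p(\hat\Delta_p)\le C\,\ell^{1/4}(p+\ell^2)^{1/12}\,T^{-4/3}\quad\text{for all }1\le p\le n/2 .$$

In particular, for bounded $p$ and factors of bounded strength, $\sum_{j\le p}\hat\Delta_j$ estimates the shifted loss $L_p-L_0$ with error $O_{\mathrm P}(\ell^{5/12}T^{-4/3})$, uniformly in the common component. A loose bound on the number of factors makes knowledge of $\sigma^2$ unnecessary.

**Corollary 2** *Suppose that A1–A3 hold, except that $\sigma^2$ is unknown, and that there are at most $r_{\max}\le T^{2/3}$ factors. Compute (6) with $\sigma^2$ replaced by $\hat\sigma^2=\sum_{j>r_{\max}}\mu_j/n$. Then the bound of Proposition 3 holds with probability at least $1-2T^{-10}$.*

## 4 Conclusion

Under A1–A3, the marginal loss from the $p$-th principal component, $p\le n/2$, can be estimated at the rate $p^{1/12}T^{-4/3}$, up to logarithmic factors, and no estimator is uniformly faster. The obstacle is that the data do not reveal how the signal is shared between neighboring principal components.

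Two questions remain. Our upper and lower bounds differ by a power of $\ln T$, so the exact order is not determined. Further, we have not shown that the rate is attainable with correlated or non-Gaussian idiosyncratic terms.

## 5 Appendix

Below, $T$ is large, and $c,C$ are positive constants that may change from line to line. They depend only on $\gamma_0$, and on $\alpha$ in the lower bounds. We write $x\asymp y$ when $cy\le x\le Cy$, and $\|\cdot\|$ is the spectral norm.

### 5.1 A deterministic approximation

We have $Y=M+Z$, where $Z$ has i.i.d. $N(0,1/T)$ entries and $\|M\|\le T^2$. Let $\theta_1,\dots,\theta_n$ be the singular values of $M$, and put

$$H(Y)=\begin{pmatrix}0&Y\\Y'&0\end{pmatrix},\quad H=H(Y),\quad H_0=H(M),\quad J=\operatorname{diag}(-I_n,I_T).$$

Then $\det(z-H)=z^{T-n}P(z)$, where $P(z)=\prod_j(z^2-s_j^2)$.

For real $b$, the eigenvalues $\vartheta_k$ of $H_0-bJ$ are the $n$ pairs $\pm(\theta_k^2+b^2)^{1/2}$ and $T-n$ copies of $-b$. Let $m_b$ put mass $1/(2T)$ at each of them, so that its total mass is at most one. Since $JH_0=-H_0J$,

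$$(a+bJ-H_0)^2+y^2=(a-H_0)^2+2abJ+b^2+y^2. \tag{7}$$

For real arguments, define

$$\Phi(a,b,y)=a^2-b^2-y^2+T^{-1}\ln|\det(a+\mathrm iy+bJ-H_0)|,$$

$$K_b(a)=\sup_{y\ge0}\Phi(a,b,y),\qquad K(a)=\sup_bK_b(a),\qquad W(s,a)=s^2-2sa+K(a).$$

Conjugation by $J$ shows that $K$ is even. Because $\|(a+\mathrm i-H_0)^{-1}\|\le1$,

$$\Phi(a,b,y)\le\Phi(a,0,1)+1-b^2-y^2+2\ln(2+|b|+|y|). \tag{8}$$

Hence $K$ is continuous, and $K(a)$ is attained at some $|b|+y\le C$.

We use the following results of Dozier and Silverstein (2007a,b), written in terms of singular values; see also Capitaine (2014, equations (1.2) and (2.5)). There is a symmetric measure $\nu$ of mass $2\gamma$ such that the functions

$$g(z)=\frac12\int\frac{\mathrm d\nu(x)}{z-x},\qquad b(z)=\frac{1-\gamma}{2z},\qquad\omega(z)=z-g(z)-b(z)$$

satisfy, for $\operatorname{Im}z>0$,

$$g=\frac1T\sum_{k=1}^n\frac{\omega+b}{\omega^2-b^2-\theta_k^2}. \tag{9}$$

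Moreover, $g$ extends continuously to $\mathbb R\setminus\{0\}$, and $z-g(z)\neq0$ there. Up to normalization, $\nu$ is the limiting symmetrized singular value distribution of $M\otimes I_k$ plus noise as $k\to\infty$. It is therefore supported in $[-2T^2,2T^2]$.

Let $G_0=(\omega+bJ-H_0)^{-1}$. By (9) and the definition of $b$, the diagonal blocks of $G_0$ have traces $Tg$ and $T(g+2b)$. Thus

$$\operatorname{tr}G_0/(2T)=z-\omega\quad\text{and}\quad\operatorname{tr}(G_0J)/(2T)=b. \tag{10}$$

Since $\operatorname{Im}(\omega\pm b)\ge|\operatorname{Im}g|$, we have $|g|\le\|G_0\|\le1/|\operatorname{Im}g|$. So $|\operatorname{Im}g|\le1$, and $\nu$ has a density bounded by one.

For $s>0$, write $\omega(s)=a(s)+\mathrm iy(s)$. The density of $\nu$ at $s$ is $2y(s)/\pi$. As $g(s)$ is finite and $\omega+b\ne0$, (9) shows that $G_0$ exists at $z=s$, so (10) holds there too.

Put

$$S(z)=\int\ln(z-x)\,\mathrm d\nu(x),\qquad U(z)=\int\ln|z-x|\,\mathrm d\nu(x),$$

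$$V(s)=U(s)+(1-\gamma)\ln s,\qquad N(s)=T\nu((s,\infty)).$$

The function $U$ is continuous on $\mathbb C$, and the density bound gives

$$0\le U(x+\mathrm i\eta)-U(x)\le\pi\eta\quad\text{for }\eta>0. \tag{11}$$

For $\operatorname{Im}z>0$,

$$S(z)+(1-\gamma)\ln z=T^{-1}\operatorname{tr}\ln(\omega+bJ-H_0)+(z-\omega)^2-b^2.$$

Indeed, by (10) both sides have derivative $2(z-\omega)$, and their difference vanishes at infinity. Taking real and imaginary parts at $z=s>0$ and using (10) again, we get

$$V(s)=s^2-2sa(s)+\Phi(a(s),b(s),y(s)),\qquad V'(s)=2(s-a(s)), \tag{12}$$

$$N(s)=\pi^{-1}\sum_k(\phi_k-\sin\phi_k\cos\phi_k),\qquad\phi_k=\arg(\omega(s)-\vartheta_k)\in[0,\pi]. \tag{13}$$

The function $\phi-\sin\phi\cos\phi$ increases from zero, and its values at $\phi$ and $\pi-\phi$ sum to $\pi$. So each $\vartheta_k>a(s)$ contributes at least $1/2$ to $N(s)$. If $a(s)\le0$, each of the $n$ pairs contributes at least one. Therefore

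$$m_{b(s)}((a(s),\infty))\le N(s)/T,\quad\text{and}\quad N(s)<n\ \text{ implies }\ a(s)>0. \tag{14}$$

### 5.2 Five auxiliary lemmas

Let $\chi_\epsilon(h)=\min\{h^2,h^3,h^4/\epsilon\}$. The first lemma refines the cube-root regularity of Biane (1997) by taking into account how little mass lies to the right of a point.

**Lemma 2** *The function $K_b$ is continuously differentiable. If $\epsilon>0$ and $m_b((a,\infty))\le\epsilon^3$, then for all $\tilde a$,*

$$K_b(\tilde a)-K_b(a)-K_b'(a)(\tilde a-a)\ge c\,\chi_\epsilon(|\tilde a-a|).$$

**Proof:** Write $\omega=a+\mathrm iy$ and $R(\vartheta)=1/(\omega-\vartheta)$, and let all integrals be with respect to $m_b$. The derivative of $\Phi$ in $y^2$ is $-\kappa$, where $\kappa=1-\int|R|^2$. Hence the maximizing $y$ is unique and continuous in $a$, and it satisfies $\kappa\ge0$ and $\kappa y=0$. At this $y$, the number $\psi=\omega+\int R$ is real, and $K_b'(a)=2\psi$.

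Mark the same objects at $\tilde a\ne a$ with tildes, and put

$$\Xi=1-\int R\tilde R,\qquad\beta=|R\tilde R|,\qquad D=|\tilde\omega-\bar\omega|\ge|\tilde a-a|.$$

Direct computation gives

$$\tilde\psi-\psi=(\tilde\omega-\omega)\Xi,\qquad 2\operatorname{Re}\Xi=\kappa+\tilde\kappa+D^2\!\int\beta^2,\qquad|\Xi-\tilde\kappa|=D\Big|\int|\tilde R|^2R\Big| .$$

Consequently, $\int\beta^2\le2|\Xi|/D^2$ and $|\int|\tilde R|^2R|\le3|\Xi|/D$.

Now $\operatorname{Re}R-\operatorname{Im}R$ is at least $|R|$ when $\vartheta\le a$, and at least $-|R|$ otherwise. Also, $\big||\tilde R|-|R|\big|\le D\beta$, which implies $\big||\tilde R|^2|R|-\beta^{3/2}\big|\le D\beta^2$. Combining these facts with Hölder's inequality,

$$\int\beta^{3/2}\le\frac{7|\Xi|}D+2\int_{\vartheta>a}\beta^{3/2}\le\frac{7|\Xi|}D+2\Big(\frac{2\epsilon|\Xi|}{D^2}\Big)^{3/4}.$$

If $|\Xi|\le1/2$, then $\int\beta\ge1/2$ and the left side is at least $2^{-3/2}$. In all cases, therefore, $|\Xi|\ge c\min\{1,D,D^2/\epsilon\}$, and

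$$|\tilde\psi-\psi|\ge c\min\{h,h^2,h^3/\epsilon\},\qquad h=|\tilde a-a|.$$

Taking $\epsilon=1$ shows that $\psi$ is injective in $a$. It is continuous and $|\psi-a|\le1$, so it is increasing. Integrating the last display proves the lemma. □

**Lemma 3** *(i) If $s>0$ and $a(s)>0$, then $|s-a(s)|\le1$ and $W(s,a(s))=V(s)$. Moreover, for all $\tilde a$ and all $\epsilon>0$ with $\epsilon^3\ge N(s)/T$,*

$$W(s,\tilde a)\ge V(s)+c\,\chi_\epsilon(|\tilde a-a(s)|).$$

*(ii) $W(s,\tilde a)\ge V(s)$ for all $s>0$ and all $\tilde a$.*

*(iii) Suppose that real numbers $s,b$ and $\omega=a+\mathrm iy$, with $a>0$ and $y\ge0$, solve (10) at $z=s$, and that $\kappa=1-\int|R|^2\mathrm dm_b\ge0$. Then $s>0$, $\omega=\omega(s)$ and $b=b(s)$.*

**Proof:** Take any solution as in (iii). The imaginary part of the first equation in (10) gives $\kappa y=0$. By (7), $\Phi$ is strictly concave as a function of $(b,\varrho)$, where $\varrho=b^2+y^2$, and $\partial_\varrho\Phi=-\kappa$.

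The second equation in (10) implies that the derivative of $\Phi$ in $b$ at fixed $y$ vanishes. In the coordinates $(b,\varrho)$, this reads

$$\partial_b\Phi=(a/T)\operatorname{tr}(G_0G_0^*J)=2b\kappa . \tag{15}$$

For $\tilde\varrho\ge\tilde b^2$, the increment of the tangent plane is

$$2b\kappa(\tilde b-b)-\kappa(\tilde\varrho-\varrho)\le-\kappa(\tilde b-b)^2\le0.$$

So $(b,y)$ is the unique maximizer in the definition of $K(a)$. Since $K\ge K_b$, $K(a)=K_b(a)$ and $K_b'(a)=2s$, Lemma 2 gives

$$W(s,\tilde a)\ge W(s,a)+c\,\chi_\epsilon(|\tilde a-a|)\quad\text{whenever }m_b((a,\infty))\le\epsilon^3. \tag{16}$$

Also, $|s-a|\le\int|R|\,\mathrm dm_b\le1$.

In view of (12) and (14), part (i) follows once we check that $\kappa\ge0$ at $(\omega(s),b(s))$. If $y(s)>0$, then $\kappa=0$, and this extends by continuity to the support of $\nu$. Off the support, we differentiate the first equation in (10) and use (15), whose derivation did not involve the sign of $\kappa$. This gives $\kappa(a'-bb'/a)=1$. Since $a'\ge1$ and $bb'\le0$ there, $\kappa>0$.

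For (ii), it remains to consider $a(s)\le0$. Let $\tilde s=\inf\{x>s:a(x)>0\}$, so that $a(\tilde s)=0$. By (i) and continuity, $W(\tilde s,\cdot)$ has the minimum $V(\tilde s)$ at zero. As $K$ is even, $K(\tilde a)\ge K(0)+2\tilde s|\tilde a|$. Hence zero also minimizes $W(s,\cdot)$. By (12), $x^2-V(x)$ is nonincreasing on $[s,\tilde s]$, so

$$W(s,0)=s^2-\tilde s^2+V(\tilde s)\ge V(s).$$

For (iii), (16) shows that $a$ is the unique minimizer of $W(s,\cdot)$. Comparison with $-a$ gives $s>0$. The previous paragraph excludes $a(s)\le0$, so $a=a(s)$ by (i). Uniqueness of the maximizer $(b,y)$ completes the proof. □

The next lemma uses Gaussian interpolation, in the spirit of Guerra (2003).

**Lemma 4** *For all $z\in\mathbb C$, $E|P(z)|^2\le T^C\exp(2TU(z))$.*

**Proof:** For $\mathbf y\in\mathbb R^{23}$ and $y=|\mathbf y|$, consider the polynomial

$$f(a,b,\mathbf y,Y)=\det\big((a+bJ-H(Y))^2+y^2\big).$$

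For $y>0$, let $\varphi=\ln f$ and $G=(a+\mathrm iy+bJ-H(Y))^{-1}$. Then

$$\varphi_a=2\operatorname{Re}\operatorname{tr}G,\qquad\varphi_b=2\operatorname{Re}\operatorname{tr}GJ,\qquad\varphi_y=-2\operatorname{Im}\operatorname{tr}G=2y\|G\|_F^2,$$

and $|\varphi_{bb}|,|\varphi_{yy}|\le2\|G\|_F^2$. Writing $\nabla^2$ for the Laplacian, we get

$$\nabla^2_{b,\mathbf y}f/f=\varphi_b^2+\varphi_y^2+\varphi_{bb}+\varphi_{yy}+22\varphi_y/y\ge\varphi_b^2+\varphi_y^2+40\|G\|_F^2 .$$

Let $i$ and $t$ index the first and second blocks of $G$. The first two derivatives of $\varphi$ in $Y_{it}$ are $-4\operatorname{Re}G_{it}$ and $-4\operatorname{Re}(G_{ii}G_{tt}+G_{it}^2)$. Since $4\sum_{i,t}G_{ii}G_{tt}=(\operatorname{tr}G)^2-(\operatorname{tr}GJ)^2$,

$$\nabla_Y^2f/f\le\tfrac14(\varphi_b^2+\varphi_y^2-\varphi_a^2)+10\|G\|_F^2\le\tfrac14\nabla^2_{b,\mathbf y}f/f-\tfrac14\varphi_a^2 .$$

Let $\zeta\sim N(0,I_{24}/(4T))$ be independent of $Z$, and define

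$$I(\tau)=Ef\big(a+\tau(s-a),\sqrt{1-\tau}\,\zeta,M+\sqrt\tau Z\big).$$

Gaussian integration by parts and the last inequality give

$$I'(\tau)\le E\big[f\cdot\big((s-a)\varphi_a-\varphi_a^2/(8T)\big)\big]\le2T(s-a)^2I(\tau).$$

By (8),

$$I(0)=(2T/\pi)^{12}\int_{\mathbb R^{24}}\exp(2T(\Phi-a^2))\le T^C\exp(2T(K(a)-a^2)).$$

Hence $E\det(s-H)^2=I(1)\le T^C\exp(2TW(s,a))$ for all real $s$ and $a$.

If $s>0$ and $y(s)>0$, then $N(s)<n$, so (14) and Lemma 3 (i) give the claim at $z=s$. By symmetry and continuity, it holds on the support of $\nu$. The function $E|P(z)|^2\exp(-2TU(z))$ is continuous, is subharmonic off that support, and tends to one at infinity. The maximum principle completes the proof. □

Let $D_j=\prod_{k\ne j}|s_j^2-s_k^2|$, and let $a_j$ be a point of the grid $\mathbb Z/T$ nearest to $(s_j+\xi_j)/2$. The next proof uses a Kac–Rice change of variables, of the kind that underlies Choi et al (2017).

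**Lemma 5** *We have*

$$E\sum_{j:\,s_j\le2T^2}\frac{\exp(TW(s_j,a_j))}{s_j^{T-n}D_j}\le T^C.$$

**Proof:** Write $Y=suv'+B$, where $s>0$, $u$ and $v$ are unit vectors, and $B$ maps $v^\perp$ to $u^\perp$. Almost every $Y$ has two such representations for each $j$.

The off-diagonal blocks of $\mathrm dY$ are $s\,\mathrm du-B\,\mathrm dv$ and $s\,\mathrm dv-B'\mathrm du$. So the Jacobian at $s=s_j$ is $|\det(s-H(B))|=s_j^{T-n}D_j$. After integrating out $B$, the expectation equals

$$\frac12\Big(\frac T{2\pi}\Big)^{(n+T-1)/2}\int_0^{2T^2}\!\!\iint\exp\big(TW(s,a)-T\Omega/2\big)\,\mathrm du\,\mathrm dv\,\mathrm ds .$$

Here $\xi=u'Mv$, $a$ is the grid point nearest to $(s+\xi)/2$, and, with $x=(u',v')'$,

$$\begin{aligned}\Omega&=(s-\xi)^2+|Mv|^2+|M'u|^2-2\xi^2\\&=2(s-a)^2+|(a-H_0)x|^2-(2a-s-\xi)^2 .\end{aligned}$$

The last square is at most $T^{-2}$, and $a$ takes at most $CT^3$ values. It therefore suffices to show that, for each fixed $|a|\le2T^2$,

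$$(T/2\pi)^{(n+T)/2}\iint\exp(-T|(a-H_0)x|^2/2)\,\mathrm du\,\mathrm dv\le T^C\exp(T(a^2-K(a))). \tag{17}$$

Let $(b,y)$ attain $K(a)$, and let $A$ be the positive definite matrix (7). Since $x'Jx=0$,

$$|(a-H_0)x|^2=x'Ax-2(b^2+y^2).$$

As $\|A\|\le CT^4$, multiplying $u$ and $v$ by numbers in $[1,1+T^{-5}]$ changes $Tx'Ax$ by at most $C$. Comparison with the Gaussian integral over $\mathbb R^{n+T}$ thus bounds the left side of (17) by $T^C\exp(T(b^2+y^2))(\det A)^{-1/2}$. This is the right side of (17). □

Put $\epsilon_j=((j+\ell^2)/T)^{1/3}$. For $j\le2n/3$,

$$h_j=(\epsilon_j\ell/T)^{1/4}\le\epsilon_j\le1,\qquad\chi_{\epsilon_j}(h_j)=\ell/T,\qquad\ell/T\le\eta_j\le h_j^2. \tag{18}$$

Let $\Gamma(z)=\sum_j[\ln(z-s_j)+\ln(z+s_j)]-TS(z)$.

**Lemma 6** *With probability at least $1-T^{-10}$, we have $\|Z\|\le3$ and*

*(i) $|\Gamma'(x+\mathrm i\eta)|\le C\ell/\eta$ for $|x|\le2T^2$ and $1/T\le\eta\le T^4$;*

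*(ii) $|N(s_j)-j|\le C\ell^2$ for all $j$;*

*(iii) $|\xi_j-2a(s_j)+s_j|\le Ch_j$ for all $j\le2n/3$.*

**Proof:** The probability that $\|Z\|>3$ is exponentially small. By Lemmas 4 and 5 and Markov's inequality, with the stated probability we also have

$$\int\frac{P(x)^2\exp(-2TU(x))}{1+x^2}\mathrm dx\le T^C,\qquad \exp(TW(s_j,a_j))\le T^Cs_j^{T-n}D_j\ \text{ for all }j. \tag{19}$$

We work on this event. Let $\mathcal D=\{z:\operatorname{Im}z\ge1/(2T),\ |z|\le T^5\}$.

The function $\operatorname{Re}\Gamma=\ln|P|-TU$ is the Poisson integral of its boundary values. For $z\in\mathcal D$, the Poisson kernel is at most $T^C/(1+x^2)$. Jensen's inequality and (19) give $\operatorname{Re}\Gamma\le C\ell$ on $\mathcal D$.

For the opposite bound, choose $q_k>0$ with $N(q_k)=k-1/2$, and let $Q(z)=\prod_{k\le n}(z^2-q_k^2)$. The distribution functions of $T\nu$ and of the counting measure of the $\pm q_k$ differ by at most one. Integration by parts gives $|\ln|Q|-TU|\le C\ell$ on $\mathcal D$. By (11), (19) and Lemma 3 (ii),

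$$|Q(s_j)|\le|Q(s_j+\mathrm i/T)|\le T^C\exp(TU(s_j))\le T^CD_j .$$

Partial fractions in $z^2$ then give

$$\Big|\frac{Q(z)}{P(z)}\Big|\le1+\sum_j\frac{|Q(s_j)|}{D_j|z^2-s_j^2|}\le T^C\quad\text{on }\mathcal D.$$

Thus $|\operatorname{Re}\Gamma|\le C\ell$ on $\mathcal D$. Part (i) follows from the gradient estimate for harmonic functions on a disc of radius $\eta/2$.

The two measures in $\Gamma$ have mass $2n$ and are supported in $[-2T^2,2T^2]$, so $|\Gamma(x+\mathrm iT^4)|\le1$. Integrating (i) gives $|\Gamma(x+\mathrm i/T)|\le C\ell^2$ for $|x|\le2T^2$. Further, the bound on $\operatorname{Im}\Gamma'(x+\mathrm i/T)$ shows that any interval of length $1/T$ contains at most $C\ell$ of the points $\pm s_j$. Now

$$|\arg(x+\mathrm i/T-t)-\pi\mathbf 1[t>x]|\le C/(1+T|x-t|).$$

The right side sums to at most $C\ell^2$ over $t=\pm s_j$, and integrates to at most $C\ell$ against $T\nu$. Therefore $|\#\{j:s_j>x\}-N(x)|\le C\ell^2$ for $x>0$, which gives (ii).

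Finally, $D_j\le T^2|P(s_j+\mathrm i/T)|\le T^C\exp(TU(s_j))$. So (19) yields

$$W(s_j,a_j)\le V(s_j)+C\ell/T.$$

For $j\le2n/3$, part (ii) gives $N(s_j)<n$ and $N(s_j)/T\le C\epsilon_j^3$. By (14) and Lemma 3 (i), $\chi_{\epsilon_j}(|a_j-a(s_j)|)\le C\ell/T$. Since $\chi_\epsilon(th)\ge t^2\chi_\epsilon(h)$ for $t\ge1$, (18) implies $|a_j-a(s_j)|\le Ch_j$. This proves (iii). □

### 5.3 Proof of Lemma 1

As $\|M\|_F$ is fixed, the posterior density of $M$ with respect to its prior is proportional to $\exp(T\sum_ks_k\xi_k)$.

Given $Y$, let the circle act on $M$ by rotating the planes $\operatorname{span}(u_p,u_j)$ and $\operatorname{span}(v_p,v_j)$ through the same angle. This action preserves the prior and all $\xi_k$ with $k\ne p,j$. Along an orbit,

$$\xi_p=\bar\xi+\varrho\cos\phi,\qquad\xi_j=\bar\xi-\varrho\cos\phi,$$

where $\bar\xi$ and $\varrho\ge|\xi_p-\xi_j|/2$ depend only on the orbit, and $\phi$ is twice the rotation angle plus a constant.

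Conditionally on $Y$ and the orbit, $\phi$ has density proportional to $\exp(k\cos\phi)$, with $|k|=T|s_p-s_j|\varrho$. This density is at most $C(1+|k|)^{1/2}$. The set of $\phi$ on which $\xi_p$ lies in a given interval of length $2th$ has measure at most $C(th/\varrho)^{1/2}$. So the conditional probability of $|\hat\xi-\xi_p|\le th$ is at most

$$C\big(th/\varrho+thT|s_p-s_j|\big)^{1/2}.$$

This is at most $C\sqrt t$ on the event $\{\varrho\ge h/2,\ |s_p-s_j|\le1/(Th)\}$. That event is determined by $Y$ and the orbit, and contains $\mathcal E_j(h)$. □

### 5.4 Proof of Proposition 1

By (5) and Lemma 1 with a small $t$, it suffices to find an $M$ for which $\Pr(\mathcal E_{p+1}(cT^{-1/3}))\ge1-\alpha/2$.

First let $p=1$. Put $\tau=(n^{-1/2}+T^{-1/2})^{-2/3}\asymp T^{1/3}$ and $\theta^2=\sqrt\gamma(1+x/\tau)$, where $x\ge0$. Temporarily let $M=\theta\iota f'$, where $\iota$ is the first coordinate vector and $f\sim N(0,I_T/T)$ is independent of $Z$. Then $TYY'$ is a Wishart matrix with one spike $1+\theta^2$. Define

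$$\lambda_k(x)=\tau^2\gamma^{-1/2}\big(s_k^2-(1+\sqrt\gamma)^2\big).$$

By Bloemendal and Virág (2013, Theorem 1.1), if $x$ converges, then the $-\lambda_k(x)$ converge jointly in law to the lowest eigenvalues of the stochastic Airy operator with boundary parameter $-x$. These eigenvalues are simple. The lowest one is the infimum of $\mathcal Q(\varphi)-x\varphi(0)^2$ over unit-norm test functions $\varphi$, where the random form $\mathcal Q$ does not depend on $x$ (their equation (1.3)).

Fix a test function with $\varphi(0)^2=3$. For a large constant $x_0$ and all large $T$, we then have

$$\Pr(\lambda_1(x_0)-\lambda_1(0)<2x_0)\le\frac\alpha{10},\qquad E\min\Big\{1,\frac{\lambda_1(0)-\lambda_2(0)}{x_0}\Big\}\le\frac\alpha{10}, \tag{20}$$

whatever the coupling across $x$.

We couple the models by writing the first row of $Y$ as $(1+\theta^2)^{1/2}w'$, with $w\sim N(0,I_T/T)$ and the other rows held fixed. Then $Y'Y$ is affine in $x$, with a positive semidefinite slope of rank one. So $\lambda_1$ is convex, and $\lambda_2$ is nondecreasing and bounded by $\lambda_1(0)$.

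By (20) and Fubini's theorem, there is $x\in[x_0,2x_0]$ such that $\lambda_1'(x)\ge2$ and $\lambda_2'(x)\le1$ with probability at least $1-\alpha/5$. The convergence in law, applied along subsequences, shows that at this $x$,

$$s_1-s_2=O_{\mathrm P}(T^{-2/3}),\qquad\Pr(\min\{s_1-s_2,s_2-s_3\}\ge1/T)\to1. \tag{21}$$

Next, $\lambda_k'(x)=\tau(w'v_k)^2$ and $\iota'u_k=(1+\theta^2)^{1/2}w'v_k/s_k$. Further, $f=(1+\theta^2)^{-1/2}(\theta w+\tilde w)$, where $\tilde w\sim N(0,I_T/T)$ is independent of $Y$. Hence

$$\xi_k=\theta^2\lambda_k'(x)/(\tau s_k)+O_{\mathrm P}(T^{-1/2}),\qquad k=1,2 .$$

For a small $c$, therefore, $\mathcal E_2(cT^{-1/3})$ and the event in (21) hold together with probability at least $1-\alpha/4$. Conditioning on a suitable $f$ with $\big||f|-1\big|\le T^{-1/3}$ gives a deterministic $M$ for which this probability is at least $1-\alpha/3$.

For $p>1$, take $M=\operatorname{diag}(T^2I_{p-1},M_1)$. Here $M_1$ is the above example in dimensions $(n-p+1)\times(T-p+1)$, rescaled to match the noise variance $1/T$. Let $Y_{22}$ be the corresponding block of $Y$. When $\|Z\|\le3$, the Schur complement formula gives, after reordering coordinates,

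$$\big\|(H-\mathrm i)^{-1}-\operatorname{diag}\big(0,(H(Y_{22})-\mathrm i)^{-1}\big)\big\|\le CT^{-2}.$$

The imaginary part of $(H-\mathrm i)^{-1}$ has diagonal blocks $(I+YY')^{-1}$ and $(I+Y'Y)^{-1}$. We apply Weyl's inequalities and the Davis–Kahan theorem to these blocks, and use the real part to match the signs of the singular vectors. On the event in (21), the $p$-th and $(p+1)$-th singular values and vectors of $Y$ are then within $C/T$ of the first two of $Y_{22}$. Since $\xi_k=s_k-u_k'Zv_k$, the same is true of the corresponding $\xi$. So $\mathcal E_{p+1}(cT^{-1/3})$, with a smaller $c$, has the required probability. □

### 5.5 Proof of Proposition 2

We first construct the cusp. Let $M$ have $p$ singular values equal to $\theta$ and the rest equal to zero. Put $q=p/T\le\gamma/2$ and $\epsilon=q^{1/3}$. With $\vartheta=(\theta^2+b^2)^{1/2}$, the measure $2m_b$ has mass $q$ at each of $\pm\vartheta$, mass $\gamma-q$ at $b$, and mass $1-q$ at $-b$.

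We look for $0\le b<a<\vartheta$ such that, at $\omega=a$,

$$\int R^3\mathrm dm_b=0,\qquad\operatorname{tr}(G_0^2J)=0,\qquad\int R^2\mathrm dm_b=1. \tag{22}$$

The first two conditions read

$$\frac q{(\vartheta-a)^3}-\frac q{(\vartheta+a)^3}=\frac{\gamma-q}{(a-b)^3}+\frac{1-q}{(a+b)^3},$$

$$\frac{1-q}{(a+b)^2}-\frac{\gamma-q}{(a-b)^2}-\frac{4abq}{(\vartheta^2-a^2)^2}=0 .$$

Set $a=1$. For each $b\in[0,1)$, the first equation has a unique solution $\vartheta>1$, continuous in $b$. Along this solution, the left side of the second equation equals $1-\gamma\ge0$ at $b=0$ and tends to $-\infty$ as $b\to1$. So it has a root. Both equations are homogeneous, and rescaling $(a,b,\vartheta)$ secures the third condition. This defines $\theta$.

Let $s_*=a+\int R\,\mathrm dm_b$. By (22), $\kappa=0$ and (15) holds. For real $\omega$, (15) is equivalent to the second equation in (10). Lemma 3 (iii) therefore gives $\omega(s_*)=a$ and $b(s_*)=b$, and (13) gives $N(s_*)=p$. The density bound implies $s_*\ge\gamma/2$, so $b\le C$.

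The first condition in (22) gives $\vartheta-a\asymp\epsilon(a-b)$, and the third then gives $a-b\asymp1$. Hence

$$\theta\le C,\qquad\int|R|^3\mathrm dm_b\le C,\qquad A:=\int R^4\mathrm dm_b\asymp1/\epsilon .$$

Next, we expand the first equation in (10) around $s_*$. Let $t=s-s_*$ and $w=\omega(s)-a$, with $|t|+|w|\le c\epsilon$. By (22), the derivative of $\operatorname{tr}G_0/(2T)$ in $b$ vanishes at the cusp. Its derivatives in $\omega$ and $b$ are bounded by $C\operatorname{tr}|G_0|^3/T\le C$. Since $|b(s)-b|\le C|t|$, we obtain

$$t\,\big(1+O(|w|+|t|)\big)=-Aw^3\big(1+O(|w|/\epsilon)\big).$$

By continuity of $w$, this holds throughout $|t|\le c_1\epsilon^2$, and both error terms are as small as we wish if the constant $c_1$ is small. Thus $\arg w$ is close to $\pi/3$ or $\pi$ when $t>0$, and close to $0$ or $2\pi/3$ when $t<0$.

As $a(s)$ minimizes $K(\tilde a)-2s\tilde a$, it is nondecreasing here. This selects $\pi/3$ and $2\pi/3$. Therefore, for $|t|\le c_1\epsilon^2$,

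$$\operatorname{sign}(t)\,(a(s)-a)\asymp y(s)\asymp(\epsilon|t|)^{1/3},\qquad|N(s)-p|\asymp T\epsilon^{1/3}|t|^{4/3}. \tag{23}$$

At the ends of this interval, $|N(s)-p|\asymp p$.

Let $k=\lceil2C\ell^2\rceil$, with $C$ from Lemma 6 (ii). Since $p\ge\ell^3$, we have $k=o(p)$. On the event of Lemma 6, (23) shows that $s_{p+k}<s_*<s_{p-k}$, and that both distances to $s_*$ are of order

$$d=(k/T)^{3/4}\epsilon^{-1/4}.$$

By Lemma 6 (iii) and (23),

$$\xi_{p-k}-\xi_{p+k}\ge c(\epsilon d)^{1/3}-Cd-Ch_p\ge c\,\ell^{1/2}(\epsilon/T)^{1/4},$$

because $d=o((\epsilon d)^{1/3})$ and $h_p\asymp\ell^{1/4}(\epsilon/T)^{1/4}$.

Take $h=c\,\ell^{-3/2}(\epsilon/T)^{1/4}=c\,\ell^{-3/2}p^{1/12}T^{-1/3}$, with $c$ so small that $s_{p-k}-s_{p+k}\le1/(Th)$. Then at least one of $\mathcal E_{p-k}(h)$ and $\mathcal E_{p+k}(h)$ occurs. Applying Lemma 1 to each of them and using (5) completes the proof. □

### 5.6 Proof of Corollary 1

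On the event of Lemma 6, $N(s_p)\le0.6n$ for all $p\le n/2$. The density bound then gives $s_p\ge0.4\gamma$, so that $\sigma\sqrt{\mu_p}\ge c\sigma^2$. Now take $\alpha=1/2$, and use Proposition 1 if $p\le\ell^{18}$ and Proposition 2 otherwise. □

### 5.7 Proof of Proposition 3

We work on the event of Lemma 6. Write $s=s_p$ and $h=h_p$, and take any $\eta\in[\eta_p/2,2\eta_p]$. Define

$$\zeta(\eta)=T^{-1}\operatorname{Re}\operatorname{tr}(s+\mathrm i\eta-H)^{-1}.$$

Estimator (6) corresponds to $\hat\xi=s-\zeta(\eta_p)$. By (12) and Lemma 6 (iii), $\xi_p=s-V'(s)+O(h)$. In view of (5), it is enough to prove that

$$|\zeta(\eta)-V'(s)|\le Ch. \tag{24}$$

As in Subsection 5.6, $N(s)\le0.6n$ and $s\ge0.4\gamma$. For $|t|\le\gamma/3$, we have $N(s+t)<n$, so $V(s+t)=\min_{\tilde a}W(s+t,\tilde a)$ by (14) and Lemma 3 (i). Hence

$$V(s+t)-V(s)-V'(s)t=t^2+\min_{\tilde a}\big[W(s,\tilde a)-V(s)-2t(\tilde a-a(s))\big].$$

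The minimum lies between $-\sup_{x\ge0}[2|t|x-c\chi_{\epsilon_p}(x)]$ and zero. By (18), $\chi_{\epsilon_p}(x)\ge x^3\eta_p/h^2$ for $h\le x\le1$, and $\chi_{\epsilon_p}(x)=x^2$ for $x\ge1$. The supremum is therefore at most

$$C\big(h|t|+h|t|^{3/2}\eta^{-1/2}+t^2\big).$$

Since $\eta\le2h^2$ and $V-U$ has a bounded second derivative on this interval,

$$|U(s+t)-U(s)-U'(s)t|\le Ch|t|(1+|t|/\eta)^{1/2}. \tag{25}$$

Inequality (25) also holds for $|t|>\gamma/3$. Indeed, $|U'(s)|\le C$ by Lemma 3 (i), and $|S'|\le2$ on the line $\operatorname{Im}z=1$. Together with (11), this bounds the left side of (25) by $C|t|$.

Differentiating the Poisson representation of $U$ gives

$$\operatorname{Re}S'(s+\mathrm i\eta)-U'(s)=\int\frac{2\eta t}{\pi(t^2+\eta^2)^2}\big[U(s+t)-U(s)-U'(s)t\big]\mathrm dt,$$

which is $O(h)$ by (25). Finally, with $z=s+\mathrm i\eta$,

$$\zeta(\eta)=\operatorname{Re}\big[S'(z)+(1-\gamma)/z+\Gamma'(z)/T\big].$$

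Here $|\Gamma'(z)|/T\le C\ell/(T\eta)\le Ch$ by Lemma 6 (i), and $|1/z-1/s|\le C\eta\le Ch$. This proves (24). □

### 5.8 Proof of Corollary 2

The Eckart–Young theorem and Weyl's inequalities give

$$\|Z\|_F^2-2r_{\max}\|Z\|^2\le\sum_{j>r_{\max}}s_j^2\le\|Z\|_F^2 .$$

The variable $T\|Z\|_F^2$ is chi-squared with $nT$ degrees of freedom. Hence $\lambda=\hat\sigma/\sigma=1+O(T^{-1/3})$ with probability at least $1-T^{-10}$.

The modified estimator corresponds to $\hat\xi=s_p-\lambda^2\zeta(\lambda\eta_p)$. Since $|V'(s_p)|\le2$ and $T^{-1/3}\le h_p$, the claim follows from (24). □
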